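# Galata: Compact and Fast Reducible Sketches for Finding Heavy Hitters

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding frequent items on many machines calls for a summary that is small, quick to update and *reducible*, meaning that summaries of separate streams can be merged. For $N$ insertions from a universe of size $M$, the *Topkapi* sketch does this with $O(\epsilon^{-1}\log(1/\delta)\log(MN))$ bits and $O(\log(1/\delta))$ time per update. We present *Galata*, which solves the same $\phi$-approximate heavy hitter problem with

$$\frac{1-\phi}{\epsilon}\log_2\frac1{\phi\delta}+\frac1\phi\log_2(\phi M)$$

bits, plus explicit second-order terms and $O(\log\log N)$. This holds for $\epsilon<\phi\le1/2$, $\delta\le1/3$ and $M\ge4/\phi$, with one shared hash function, on any streams and merge tree fixed in advance. The worst-case update time is $O(1+\log_{1/\epsilon}(1/\delta))$, which is constant when $\delta\ge\epsilon^{O(1)}$. For sufficiently large $M$ and $N$, we prove that each displayed term is necessary on its own, including its leading constant as $\phi\to0$.

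## 1 Introduction

Frequent items, or heavy hitters, are among the first statistics one asks of a large data set. When the data is spread over many threads and machines, each worker summarizes its share and the summaries are merged along a tree. The size of a summary then determines the traffic on every link, while its update time determines how fast a worker can read.

Mandal, Jiang, Shrivastava and Sarkar [12] designed *Topkapi* for this setting. Their main theorem states that $\log(2/\delta)$ rows of $1/\epsilon$ cells solve the $\phi$-approximate heavy hitter problem. They also show that the sketch is reducible and that an update touches one cell per row. Each cell holds a full item name and two full counters. The *Frequent* algorithm (*FA*) [13] is reducible too [1] and needs only $O(1/\epsilon)$ cells, but it still pays for a name and a counter in each.

On a single stream, much less space suffices. For constant $\delta$, Bhattacharyya, Dey and Woodruff [3] use $O(\epsilon^{-1}\log\phi^{-1}+\phi^{-1}\log M+\log\log N)$ bits, and they prove this order optimal for large universes. We know of no merge operation for their structure. The difficulty is that short counters must be rounded again at each merge, and a merge tree can be arbitrarily deep. In this paper we give a rounding rule whose error bound does not depend on the tree.

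**Our Contributions.** Under the assumptions of Section 2.1: 1) We give a reducible summary, *Galata*, whose size for constant $\delta$ has the optimal single-stream order of [3]. 2) We bound its size for every $\delta\le1/3$ with explicit leading constants. 3) We prove lower bounds with the same constants for large $M$ and $N$. As $\phi\to0$, and with the $\log\log N$ term negligible, Galata is within a factor $2+o(1)$ of optimal, and within $1+o(1)$ when one leading term dominates. To our knowledge, the constant $1-\phi$ is new even for a single stream. 4) For $\delta\ge\epsilon^{O(1)}$, updates take constant worst-case time on streams of every length. The constant update time in [3] requires a long stream. 5) We show that reducibility is not free in general: over a large universe, approximating the most frequent item with no threshold $\phi$ takes $\Omega(\epsilon^{-1}\log M)$ bits.

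## 2 Background

### 2.1 Notations

Several insertion-only streams contain $N$ items in total, from a universe of size $M$. The total frequency of item $w$ is $f(w)$. A solution to the **$\phi$-approximate heavy hitter problem** reports every $w$ with $f(w)\ge\phi N$ and no $w$ with $f(w)\le(\phi-\epsilon)N$. We also require an estimate within $\epsilon N$ of $f(w)$ for each reported item. All of this must hold simultaneously with probability at least $1-\delta$.

Logarithms are base 2. We assume $0<\epsilon<\phi\le1/2$, $0<\delta\le1/3$ and $M\ge4/\phi$, and write

$$L=\log\frac1{\phi\delta},\qquad H=\log(\phi M),\qquad T=1+\frac{\log(1/\delta)}{\log(1/\epsilon)}.$$

Note that $L,H\ge2$. All constants in $O(\cdot)$ are absolute.

**Reducible Summary:** We use full mergeability in the sense of [1]. The size and accuracy guarantees must survive any tree of updates and merges. The streams and the tree are fixed independently of the algorithm's coins. The algorithm knows neither the tree nor $N$. As in Topkapi, workers share a hash function. Its seed takes $O(1)$ machine words and is not counted in the summary.

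Time is measured on a word RAM whose words have at least $\log(MN/(\epsilon\delta))$ bits. Arithmetic, finding the highest set bit, and drawing a uniform integer from a given range take constant time. We use universal hash families with constant evaluation time [9].

### 2.2 Exact Algorithms

Exact histograms merge by addition, but they need an entry for each distinct item. Galata uses them only for short batches.

### 2.3 Approximate Algorithms

**Counter-based Algorithms:** FA keeps $k$ named counters, and it admits constant-time updates given a constant-time dictionary [7]. Agarwal et al. [1] merge two such summaries by adding them and subtracting the $(k+1)$-st largest counter. We use their rule, and their argument that charges the error to the removed mass. Deterministic algorithms that also estimate frequencies essentially cannot use fewer bits than FA [19].

**Sketch-based Algorithms:** The *Count-Min Sketch* (*CMS*) [6] hashes items to counters and forgets their names. Topkapi recovers names by placing a one-counter FA in every cell. The algorithms of [3] keep $O(1/\phi)$ names beside a more accurate hashed structure. We adopt that division. Ben Basat et al. [2] also use short fingerprints and sampled counters in FA, with counter lengths that grow with $\log(1/\epsilon)$. Huang et al. [10] save bits in distributed frequency estimation by combining sampling with Bloom filters.

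**Approximate Counters:** Randomized counters go back to Morris [15], and a single counter can be both optimal and mergeable [16]. Wang [18] stores a vector of counts with a shared exponent and variable-length entries. Counting larger values at a finer resolution is the idea behind the accelerated counters of [3]. Jayaram and Woodruff [11] round sketches without bias along a communication tree, at a precision that depends on its depth.

| Summary | Bits | Update time | Reducible |
|---|---|---|---|
| Topkapi [12] | $O(\epsilon^{-1}\log(1/\delta)\log(MN))$ | $O(\log(1/\delta))$ | yes |
| FA [1, 7, 13] | $O(\epsilon^{-1}\log(MN))$ | $O(1)$ dictionary operations | yes |
| [3], constant $\delta$ | $O(\epsilon^{-1}\log\phi^{-1}+\phi^{-1}\log M+\log\log N)$ | $O(1)$ on long streams | not known |
| Galata | $(1-\phi)L/\epsilon+H/\phi$, plus the remainder in (1) | $O(T)$ worst case | yes |

## 3 Our Proposal: Galata

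### 3.1 Intuition

About $1/\phi$ named counters are enough to produce a candidate set containing every heavy hitter. To decide which candidates to report, we keep about $(1-\phi)/\epsilon$ further counters, indexed by fingerprints. Only candidates are ever looked up, so a sorted list of these fingerprints needs about $L$ bits per entry.

It remains to shorten the counters. We round them without bias to a grid whose cells shrink as the value grows, quickly enough that the *squared* cell lengths have a small sum. This sum serves as a budget for the variance of all roundings at one scale. A merge could add two budgets together, but merging two summaries of the same scale always moves us to the next scale. There the budget is four times larger, which pays for both.

### 3.2 Galata: Algorithm Descriptions

**Tables.** A table has a capacity $k\ge1$ and an integer precision $r\ge3$. It holds nonnegative counters $c(x)$ indexed by keys, a nonnegative *discard counter* $z$, and an integer exponent $e\ge0$. Its *mass* $W=z+\sum_xc(x)$ lies in $[2^e,2^{e+1}]$. A *leaf* is the exact histogram of a nonempty batch, with $z=0$ and $e=\lfloor\log W\rfloor$. Only leaves may have more than $k$ positive counters.

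**The grid.** For exponent $e$, put $g=2^{e-r}$ and $\tau=2^{e-3r}$. We divide $[0,2^{e+1}]$ into cells. The first cell is $[0,g]$. For $j=0,\dots,r$, the interval $[2^jg,2^{j+1}g]$ is cut into $8^j$ cells of length $4^{-j}g$. The following facts are immediate.

- **(G1)** Cells have length at most $g$, and their squared lengths sum to $g^2(1+\sum_{j=0}^r2^{-j})<3g^2$.
- **(G2)** At most $2(1+y/g)^3$ grid points lie in $[0,y]$.
- **(G3)** Every grid point is a multiple of $\tau$. Every multiple of $\tau$ in $[2^e,2^{e+1}]$ is a grid point.

**Algorithm 1: Merge** (the input is one or two tables)

1. *Add.* Add the counters key by key, and add the discard counters. Let $\bar W$ be the total mass, and set $e=\lfloor\log\bar W\rfloor$.
2. *Prune.* Let $d$ be the $(k+1)$-st largest $c(x)$, or $0$ if at most $k$ are positive. Move $\min(c(x),d)$ from each $c(x)$ to $z$.
3. *Round in pairs.* Regard $z$ and the $c(x)$ as coordinates. While two coordinates $y,y'$ lie strictly inside their cells $[a,b]$ and $[a',b']$, set
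$$s=\min(b-y,\;y'-a'),\qquad t=\min(y-a,\;b'-y').$$
Replace $(y,y')$ by $(y+s,y'-s)$ with probability $t/(s+t)$, and by $(y-t,y'+t)$ otherwise.
4. *Finish.* If one coordinate remains off the grid, round it without bias to an adjacent multiple of $\tau$. Leave it unchanged if it is already such a multiple.

Step 3 is the pivotal, or dependent, rounding of [8, 17]. Each iteration preserves the mass and puts at least one more coordinate on the grid.

**The summary.** Put $\beta=\phi\delta/20$. Let $R$ be the least power of two that is at least $20L/(\epsilon\beta)$, and let $h$ be a shared universal hash function with $R$ values. Galata consists of two tables, which use independent coins.

| Table | Key of item $w$ | Accuracy $\alpha$ | Slack $\rho$ | Capacity $k$ |
|---|---|---|---|---|
| Name table | $w$ | $\phi$ | $1/(20H)$ | $\lfloor(1+1/H)/\phi\rfloor$ |
| Fingerprint table | $h(w)$ | $\epsilon$ | $1/(20L)$ | $\lfloor(1+1/L)(1-\phi+\epsilon)/\epsilon\rfloor$ |

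In both tables $1/(2\alpha)\le k\le3/(2\alpha)$, and we set

$$r=\left\lceil\log\frac{24\ln(1/\beta)}{\rho^2\alpha}\right\rceil .$$

To **update**, each table collects keys into fixed-size batches and merges each batch in as a leaf. The name table occasionally *drops* a batch, adding its mass to $z$ instead of to the counters. Section 4.2 ensures that each batch is dropped with probability at most $\phi\beta/(20H)$, using coins independent of $h$.

To **export** a summary, we merge any unfinished batches and encode both tables as in Lemma 5.6. To **merge** two exported summaries, we apply Algorithm 1 to corresponding tables.

To **report**, let the candidate set $CS$ consist of the items with positive counters in the name table. With $c$, $W$ and $\rho$ taken from the fingerprint table, set $\hat f(w)=c(h(w))$. Report each $w\in CS$ for which

$$\hat f(w)>\Theta:=(\phi-\epsilon+4\rho\epsilon)W.$$

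### 3.3 Galata: Properties

**Theorem 3.1 (main theorem).** *Under the assumptions of Section 2.1, Galata has the following properties on every merge tree.*

1. *With probability at least $1-\delta$, it solves the $\phi$-approximate heavy hitter problem, and every exported or merged summary in the tree occupies at most*
$$\frac{1-\phi}{\epsilon}L+\frac H\phi+O\!\left(\frac{\log L}{\epsilon}+\frac{\log H}{\phi}+L+\log\log(4N)\right)\text{ bits.}\tag{1}$$
2. *An update takes $O(T)$ worst-case time. A worker reading a stream uses $O(L/\epsilon+H/\phi)$ bits plus $O(1)$ machine words.*
3. *Initialization and merging take $O(1/\epsilon)$ time. Exporting and reporting take $O(T/\epsilon+\phi^{-1}\log\phi^{-1})$ time.*

Section 5 proves this theorem, and Section 6 proves the lower bounds.

### 3.4 Practical Considerations

Only the last term of (1), which pays for the two exponents, depends on the success event. If an upper bound on $N$ is known, we can abort when an exponent becomes too large. Then (1), with that upper bound in place of $N$, holds on every execution.

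Galata also answers top-$K$ queries when the $K$-th largest frequency is at least $\phi N$ (Corollary 5.4). When $\delta$ is so small that $L$ exceeds $\log(MN)$, deterministic FA is the better choice. Our results are theoretical, and we report no experiments.

## 4 Implementation

Each table has two batch buffers. While one fills, the other is merged into the table, with the work divided evenly among the arriving items. It therefore suffices to insert into a buffer in constant time and to merge a full batch in $O(T)$ time per item. Ordinary arrays of fingerprints or counters would exceed our memory bound, so we work on encoded lists.

We use two standard codes. The *gamma code* writes an integer $i\ge1$ in at most $2\log i+1$ bits. The *Rice code* stores a sorted list of at most $k$ integers from $[0,k2^\ell)$ in at most $k(\ell+2)$ bits. It writes each successive difference as a unary quotient by $2^\ell$ and an $\ell$-bit remainder. Such a list can be read or written in $O(k)$ time.

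All values are multiples of $2^{-3r}$. We abort if an exponent exceeds the word length, which does not happen on the success event of Theorem 5.1. Hence every number fits in $O(1)$ words.

### 4.1 The Fingerprint Table

The batch size $m=2^a$ is the least power of two that is at least $1/\epsilon$. Write $R=m2^\ell$. Then $1\le\ell=O(L)$, $r=O(a+L)$ and $L/a=O(T)$.

**Buffering.** We need the sorted histogram of a batch, using $O(m\ell)$ bits. If $\ell+2>a/4$, a plain array fits. We radix sort it in base $m$, which takes $O(T)$ passes.

Otherwise, let $b$ be the largest power of two with $b(\ell+2)\le a/4$, so that $a=O(b\ell)$. Split the fingerprint range into $m/b$ blocks of length $b2^\ell$. Each block has a linked list of *chunks*. A chunk is the Rice code of at most $b$ offsets within the block, and only the first chunk of a list may be partly full. There are at most $2m/b$ chunks. Each takes $O(a)$ bits with its pointer, for a total of $O(m\ell)$ bits.

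A chunk and a new offset together have at most $a/2$ bits. Insertion is therefore one access to a lookup table with at most $\sqrt m$ entries, which is built in $O(m)$ time at initialization.

To read the buffer, visit the blocks in order. Count the offsets of a block in a scratch array of $b2^\ell\le m^{1/4}$ entries. Append the resulting (key, count) pairs to a staging list, and clear only the entries that were touched. After a block, if the list has at least $\sqrt m$ pairs or no blocks remain, radix sort it in base $2^{\lceil a/2\rceil}$ and emit it. Three passes suffice because $R\le m^{5/4}$. Reading thus takes $O(m)$ time and $O(\sqrt m\log m)$ extra bits.

In both cases we store the histogram in $O(m\ell)$ bits, using Rice codes for keys and gamma codes for counts.

**Pruning.** The table is kept in the encoding of Lemma 5.6, which takes $O(mL)$ bits apart from the exponent. Scanning it alongside the histogram generates the sums of Step 1 in $O(m)$ time, without storing them.

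Each sum has the form $i\tau+j$, where $\tau$ belongs to the old table and $0\le i\le2^{3r+1}$, $0\le j\le m$ are integers. The integers $2^{3r}(i\min(\tau,2m)+j)$ have the same order as the sums, and they have $O(r+a)$ bits. We find the $(k+1)$-st largest one digit by digit, starting from the top, with $\lceil a/2\rceil$ bits per digit. Each digit needs one scan and $O(\sqrt m)$ counters of $O(a)$ bits. This finds $d$ in $O(mT)$ time.

**Rounding.** Steps 3 and 4 take one more scan, which carries at most one unfinished coordinate and treats $z$ last. For each surviving counter we write the index of the lower end of its cell. We also reserve one bit, which is set when the counter reaches an endpoint. A final scan writes the new table. These lists also take $O(mL)$ bits.

### 4.2 The Name Table

Here the batch size is the capacity $k=\Theta(1/\phi)$. A name, an old counter divided by $\tau$, and a batch count together take $O(H+L)$ bits. Plain arrays therefore fit, and Steps 2–4 take $O(k)$ time by linear-time selection [4].

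For Step 1 we must group equal names. For each batch, draw a fresh universal hash function whose range size is the least power of two that is at least $40Hk^2/(\phi\beta)$. Hash the at most $2k$ names in the table and the batch. If two different names collide, drop the batch. This has probability at most $\phi\beta/(20H)$.

The hash values have $O(L+\log H)$ bits. We group them by splitting each current group on one digit at a time, with $\lceil\frac12\log(H/\epsilon)\rceil$ bits per digit. There are $O(T)$ digits. Each takes $O(k)$ time, using one array of list heads in which we visit and clear only the occupied entries. That array takes

$$O\big(\sqrt{H/\epsilon}\,\log(1/\phi)\big)=O\big((H+1/\epsilon)\log(1/\phi)\big)=O(H/\phi+L/\epsilon)$$

bits. A scan of the final groups detects any collision.

## 5 Galata: Theoretical Analysis

We begin by recalling a standard inequality. Let $X_1,\dots,X_n$ be martingale differences with $|X_i|\le1$, and let $V_i$ be predictable upper bounds on their conditional variances. Then

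$$\Pr\Big[\sum_iX_i>\sum_iV_i+\ln(1/\beta)\Big]\le\beta.\tag{2}$$

Indeed, $\exp(x)\le1+x+x^2$ for $|x|\le1$. Hence $\exp(\sum_i(X_i-V_i))$ has expectation at most 1, and Markov's inequality applies.

### 5.1 Accuracy and Reducibility

**Theorem 5.1.** *On every fixed merge tree, with probability at least $1-\delta$, Galata solves the $\phi$-approximate heavy hitter problem and every table has mass at most $2N$.*

The proof follows from two lemmas about one kind of table, with parameters $k,\alpha,\rho,r$. Its history is a fixed tree whose leaves have total mass $N$ and whose internal nodes run Algorithm 1. Put $E=\rho\alpha N$.

Let $y$ be one of the quantities $W$, $z$, or $c(x)$ for a fixed key $x$. At an internal node $v$, write $\bar y_v$ for its value just before Step 3, and $y_v$ for its final value. The rounding error is $\xi_v=y_v-\bar y_v$. For $y=c(x)$, let $\lambda_v$ be the amount of key $x$ sent to $z$ at $v$ by dropping or pruning. For $y=W$ and $y=z$, let $\lambda_v=0$. In every case, $\bar y_v+\lambda_v$ is at least the sum of $y$ over the children of $v$.

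**Lemma 5.2.** *There is an event of probability at least $1-2\beta$ on which every table has mass at most $2N$ and the root satisfies $|W-N|\le E$. For each other fixed quantity $y$, outside a further event of probability at most $2\beta$,*

$$\Big|\sum_v\xi_v\Big|\le E+\rho\sum_v\lambda_v.\tag{3}$$

**Proof:** Process the internal nodes in a fixed order, children first. Call a leaf or computed table *live* until it is merged. For the analysis, halt as soon as the live mass exceeds $2N$. All sums below run over the nodes processed up to that point.

Put $\gamma=2^{-r}$ and $G=2\gamma N$. Every processed node has $g_v=\gamma2^{e_v}\le G$. One merge changes the live mass by at most $G$, so the live mass never exceeds $3N$.

*One rounding.* Condition on everything before Step 3 at $v$. Then $y_v$ has mean $\bar y_v$ and stays in one fixed cell containing $\bar y_v$. For a coordinate, this follows from Steps 3 and 4 and the first part of (G3). For the mass, Step 3 changes nothing and leaves all coordinates but one at multiples of $\tau$. Step 4 then rounds $\bar W_v$ to an adjacent multiple of $\tau$, and the second part of (G3) applies. Let

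$$\sigma_v^2=\operatorname{Var}(y_v)+\operatorname{Var}(W_v),$$

where both variances are conditional.

*A potential.* For the grid of exponent $e$, define

$$F_e(y)=\sum_{\text{cells }[a,b]:\ a\le y}\big(\min(y,b)-a\big)^2 .$$

By (G1), $F_e$ is nondecreasing, $2g$-Lipschitz, and bounded by $3g^2$. On a cell $[a,b]$ it equals $(y-a)^2$ plus a constant. An unbiased move within a cell therefore raises its expectation by exactly the variance of the move. For every table, including leaves, define

$$\Phi_v=F_{e_v}(y_v)+F_{e_v}(W_v)+6\gamma g_vW_v .$$

Let $\bar\Phi_v$ be the same expression at $\bar y_v$ and $\bar W_v$. Then

$$\Phi_v-\bar\Phi_v=\sigma_v^2+\zeta_v,\tag{4}$$

where $\zeta_v$ has conditional mean zero. Since $6\gamma\le1$, the potential is the sum of a $2G$-Lipschitz function of $y_v$ and a $3G$-Lipschitz function of $W_v$. Hence $|\zeta_v|\le5G^2$, and the conditional standard deviation of $\zeta_v$ is at most $\sqrt{13}\,G\sigma_v\le4G\sigma_v$.

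*One merge.* Every table $u$ has $g_u\le\gamma W_u$, so

$$\Phi_u\le6g_u^2+6\gamma g_uW_u\le12\gamma g_uW_u\le12\gamma^2W_u^2.\tag{5}$$

No child of $v$ has exponent above $e_v$. At most one has exponent $e_v$, since two such children would give $\bar W_v\ge2^{e_v+1}$.

A child $u$ with smaller exponent has $g_u\le g_v/2$, so (5) gives $\Phi_u\le6\gamma g_vW_u$. For a child $u$ with equal exponent, we have $y_u\le\bar y_v+\lambda_v$ and $W_u\le\bar W_v$, so

$$\Phi_u\le F_{e_v}(\bar y_v)+2G\lambda_v+F_{e_v}(\bar W_v)+6\gamma g_vW_u .$$

The children's masses sum to $\bar W_v$. Their potentials therefore sum to at most $\bar\Phi_v+2G\lambda_v$.

*Summing over the tree.* Put $D=\sum_v\lambda_v$. The sum of $\Phi_v$ minus the potentials of the children of $v$ telescopes to at most the total potential of the live tables. By (5), that total is at most $12\gamma^2(3N)^2=27G^2$. With (4), we obtain on every execution

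$$\sum_v(\sigma_v^2+\zeta_v)\le27G^2+2GD.\tag{6}$$

*Concentration.* Set $\theta=\rho/(8G)$, so that $\theta G\le1/16$. For either choice of sign, let $X_v=\pm\theta\xi_v-4\theta^2\zeta_v$, and let $X_v=0$ after halting. These are martingale differences with $|X_v|\le\theta G+20\theta^2G^2<1$. Their conditional standard deviations are at most $\theta\sigma_v+16\theta^2G\sigma_v\le2\theta\sigma_v$. By (2) and (6), with probability at least $1-2\beta$,

$$\begin{aligned}\Big|\sum_v\xi_v\Big|&\le4\theta\sum_v(\sigma_v^2+\zeta_v)+\frac{\ln(1/\beta)}\theta\\&\le\rho D+\frac{27}2\rho G+\frac{8G\ln(1/\beta)}\rho\\&\le\rho D+\frac{12G\ln(1/\beta)}\rho\;\le\;\rho D+E.\end{aligned}$$

The third inequality uses $\rho\le1/2$ and $\ln(1/\beta)\ge1$. The last is the choice of $r$.

Finally, take $y=W$. Then $D=0$, and the final live mass is $N+\sum_v\xi_v\le N+E<2N$. On this event the process never halted, so all the sums cover the whole tree. ∎

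**Lemma 5.3.** *Let $J$ be a fixed set of keys, let $n(x)$ be the true count of key $x$, and let $U$ be the total dropped mass. With probability at least $1-(4+2|J|)\beta$, all masses are at most $2N$, the root has $|W-N|\le E$, and every $x\in J$ satisfies*

$$c(x)-E\;\le\;n(x)\;\le\;c(x)+(1+\rho)\frac{N-c(x)}{k+1}+2U+3E.\tag{7}$$

**Proof:** Apply Lemma 5.2 to $W$, to $z$, and to $c(x)$ for each $x\in J$. Let $\Delta$ be the sum of the values $d$ over all merges. Pruning by $d$ moves at least $(k+1)d$ into $z$. Thus, at the root,

$$(k+1)\Delta\le z+E\le W-c(x)+E\le N-c(x)+2E.$$

For $y=c(x)$ we have $c(x)=n(x)-D+\sum_v\xi_v$, where $0\le D\le\Delta+U$. By (3),

$$-E\le n(x)-c(x)\le(1+\rho)(\Delta+U)+E.$$

Substitute the bound on $\Delta$, and use $k\ge1$ and $\rho\le1$. ∎

**Proof of Theorem 5.1:** Both tables have $\rho\le1/40$, which implies

$$\frac{1+\rho}{1+20\rho}\le1-12\rho.\tag{8}$$

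*The name table.* Here $E=\rho\phi N$ and $k+1>(1+20\rho)/\phi$. The expected dropped mass is at most $\beta E$, so $U\le E$ except with probability $\beta$. Apply Lemma 5.3 to the at most $1/\phi$ items with $f(w)\ge\phi N$. If one of them had counter zero, (7) and (8) would give

$$f(w)\le(1-12\rho)\phi N+5E<\phi N.$$

So all of them belong to $CS$.

*The fingerprint table.* Now $E=\rho\epsilon N$ and $U=0$. Condition on $CS$, which is independent of $h$ and of this table's coins. For $w\in CS$, the other items with fingerprint $h(w)$ have expected total frequency at most $N/R\le\beta E$. Except with probability $\beta$ per candidate, therefore,

$$f(w)\le n(h(w))\le f(w)+E.$$

Condition also on $h$, and apply Lemma 5.3 with $J=h(CS)$. Every candidate then satisfies

$$\hat f(w)-2E\le f(w)\le\psi(\hat f(w)),\qquad\text{where }\psi(c)=c+(1+\rho)\frac{N-c}{k+1}+3E.$$

The function $\psi$ is increasing. Since $k+1>(1+20\rho)(1-\phi+\epsilon)/\epsilon$, inequality (8) gives

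$$\psi(c)\le c+\epsilon N-9E\qquad\text{whenever }c\ge(\phi-\epsilon)N.$$

Also, $|W-N|\le E$ gives $3E\le\Theta-(\phi-\epsilon)N\le5E$.

A candidate with $f(w)\le(\phi-\epsilon)N$ has $\hat f(w)\le(\phi-\epsilon)N+2E<\Theta$, so it is not reported. An unreported candidate has $f(w)\le\psi(\Theta)\le\phi N-4E$, so it is not heavy. A reported item satisfies

$$\hat f(w)-2E\le f(w)\le\hat f(w)+\epsilon N-9E,\tag{9}$$

so its estimate is within $\epsilon N$.

Since $|CS|\le3/(2\phi)$, the total failure probability is at most

$$(5+2/\phi)\beta+(4+3|CS|)\beta\le11\beta/\phi<\delta.\qquad∎$$

**Corollary 5.4.** *Suppose the $K$-th largest frequency $f_K$ is at least $\phi N$. With probability at least $1-\delta$, the $K$ reported items with the largest estimates all have frequency at least $f_K-\epsilon N$.*

**Proof:** On the event above, all true top-$K$ items are reported. If a selected item $w$ is not one of them, then $\hat f(w)\ge\hat f(w')$ for some true top-$K$ item $w'$. Apply (9) to both items. ∎

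### 5.2 Size

**Theorem 5.5.** *An exported or merged summary whose two tables have mass at most $2N$ satisfies the size bound (1).*

**Proof:** We apply Lemma 5.6 below to each table. The exponents cost $O(\log\log(4N))$ bits.

The fingerprint table has $R/k=O(L2^L)$ and $2^r/k=O(L^3)$. Apart from its exponent, it takes

$$k\big(L+O(\log L)\big)\le\frac{1-\phi}\epsilon L+L+O\!\left(\frac{\log L}\epsilon\right)$$

bits. The name table has $\log(M/k)\le H+1$ and $2^r/k=O(LH^2)$. Apart from its exponent, it takes at most $H/\phi+O(\phi^{-1}(\log H+\log L))$ bits. ∎

**Lemma 5.6.** *An output of Algorithm 1 with keys in a range of size $Q\ge k$ can be encoded in*

$$k\log(Q/k)+O\big(k\log(2+2^r/k)+\log(e+2)\big)\text{ bits.}$$

**Proof:** At most $k$ counters are positive after pruning, and rounding leaves zeros unchanged. The Rice code with $\ell=\lceil\log(Q/k)\rceil$ stores their keys in $k\log(Q/k)+O(k)$ bits.

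We gamma-code the grid index of each counter that lies on the grid. By (G2), counter $c(x)$ costs $O(1+\log(1+c(x)/g))$ bits. Since $\sum_xc(x)/g\le2^{r+1}$, concavity bounds the total by $O(k\log(2+2^r/k))$.

We write $z$ and the possible off-grid counter as multiples of $\tau$. Together with that counter's position and the number of keys, they take $O(r+\log(k+1))$ bits. This is absorbed by the previous bound, because $r\le\log k+\log(2+2^r/k)$. Finally, we gamma-code $e+1$. ∎

### 5.3 Update and Merge Cost

**Proof of Theorem 3.1:** Part 1 is Theorems 5.1 and 5.5. Part 2 was shown in Section 4.

For part 3, initialization builds the lookup table and clears $O(1/\epsilon)$ machine words. Exported tables are sorted by key. To merge them, we decode them into $O(1/\epsilon)$ words, run Algorithm 1 with linear-time selection [4], and encode the result. Exporting completes a constant number of batch merges and sorts $O(1/\phi)$ names. Reporting sorts the $O(1/\phi)$ candidate fingerprints and scans the fingerprint table. ∎

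## 6 Lower Bounds

In this section, $B$ is a worst-case bound on the number of bits in a summary. The algorithm may know $N$ and may use unlimited time and shared randomness.

### 6.1 The Leading Constants

**Theorem 6.1.** *Assume the parameter ranges of Section 2.1, together with $M\ge2/(\epsilon\phi\delta)$ and $N\ge2(L+H)/\epsilon$. Every reducible summary, and every one-pass streaming algorithm, for the $\phi$-approximate heavy hitter problem satisfies*

$$B\ge\frac{1-\phi}\epsilon L-O\!\left(\frac{\log L}\epsilon\right)\qquad\text{and}\qquad B\ge\frac H\phi-O\!\left(H+\frac1\phi\right).$$

*This holds even if frequency estimates are not required.*

The second bound is the usual counting argument. The first follows from the lemma below. Its encoding step is in the tradition of filter lower bounds [5]. The logarithmic cost of answering many queries together is known up to constant factors in related problems [3, 14]. Here we need the exact coefficient, even for constant $\delta$.

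**Lemma 6.2.** *Let $n,t\ge1$ and $q\ge2$ be integers with $q\le t/\delta$, where $\delta\le1/3$. Alice holds $X\in[q]^n$ and sends Bob at most $B$ bits. Bob holds a set of at most $t$ pairs $(i,y)$ and must decide for each whether $X_i=y$. If on every input all his answers are correct with probability at least $1-\delta$, then*

$$B\ge n\log q-O\big(n+(t-1)\log^2q\big).$$

**Proof:** Call the pairs $(i,X_i)$ *true*. Let $\mu_X$ be the equal mixture of the uniform distribution on all pairs and the uniform distribution on true pairs. Draw $X$ uniformly, and give Bob the set formed by $t$ independent samples $Q_1,\dots,Q_t$ from $\mu_X$.

Fix the protocol's coins so that its error under this distribution is at most $\delta$. Call $X$ *good* if its conditional error $p$ is at most $1.2\delta$, which is at most $0.4$. By Markov's inequality, at least one sixth of all $X$ are good.

*Few queries cause errors.* Fix a good $X$. Let $Z$ indicate that some answer is wrong, and let $p(\pi)=\mathbb E[Z\mid Q_1=\pi]$. The indicator $Z$ is symmetric in the samples. Hence the variables $p(Q_j)-p$ are its projections onto the mean-zero functions of the individual samples, and they are mutually orthogonal. This gives

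$$t\operatorname{Var}(p(Q_1))\le\operatorname{Var}(Z)\le1.2\delta.$$

By Chebyshev's inequality, the pairs with $p(\pi)>0.45$ have $\mu_X$-measure at most $480\delta/t\le480/q$.

*Classifying every pair.* Draw $s=\lceil200\ln q\rceil$ independent *contexts*, each consisting of $t-1$ samples from $\mu_X$. Classify a pair $\pi$ by running Bob on $\pi$ together with each context and taking the majority answer for $\pi$. If $p(\pi)\le0.45$, Hoeffding's inequality bounds the probability of a wrong classification by $\exp(-s/200)\le1/q$. The expected measure of misclassified pairs is thus at most $481/q$. With probability at least $1/2$, this measure is at most $962/q$.

The first coordinates of the context pairs have the same distribution for every $X$. By averaging, we can fix them so that at least $q^n/12$ inputs $X$ have some choice of second coordinates with misclassified measure at most $962/q$.

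*Encoding.* Each pair has measure at least $1/(2nq)$, and each true pair has measure at least $1/(2n)$. For these inputs, the classifier therefore accepts at most $1925n$ pairs and misses at most $1924n/q$ true pairs. We can recover $X$ from four things: Alice's message, the second coordinates of the contexts, one bit per accepted pair saying whether it is true, and the values at the missed positions. Counting these descriptions gives

$$q^n/12\le2^{B+1}\cdot q^{s(t-1)}\cdot2^{1925n}\cdot q^{1924n/q}.$$

Take logarithms and use $\log q\le q$. ∎

**Proof of Theorem 6.1:** Set $t=\lceil1/(\phi L^2)\rceil$ and $q=\lfloor t/\delta\rfloor$. Then $t\phi\le\phi+L^{-2}<1$ and $2^L/(2L^2)\le q\le2^L$. Put

$$a=\lfloor(\phi-\epsilon)N\rfloor,\qquad u=\lceil\phi N\rceil-a,\qquad n=\lfloor(N-ta)/u\rfloor .$$

We have $\epsilon N\le u\le\epsilon N+2\le(1+1/L)\epsilon N$ and $N-ta\ge(1-\phi-L^{-2}+\epsilon)N$. It follows that

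$$\frac{1-\phi-2/L}\epsilon\le n\le\frac1\epsilon .$$

If $n=0$, then $L\le4$ and the first bound is trivial. Otherwise, since $M\ge nq+1$, we may identify the pairs in $[n]\times[q]$ with items and reserve one more item for padding.

Alice inserts $u$ copies of each true pair and sends her summary. Bob adds $a$ copies of each of his pairs and pads the total length to $N$. He does so either by continuing the stream or by merging. Each of his pairs now has frequency $\lceil\phi N\rceil$ if it is true, and $a\le(\phi-\epsilon)N$ if it is not. The report therefore answers all his queries. Since $(t-1)\log^2q\le1/\phi$, Lemma 6.2 gives

$$B\ge n(L-1-2\log L)-O(1/\epsilon)\ge\frac{1-\phi}\epsilon L-O\!\left(\frac{\log L}\epsilon\right).$$

For the second bound, take $n=\lfloor N/\lceil\phi N\rceil\rfloor$, so that $(1-1/H)/\phi-1\le n\le1/\phi$. Choose any $n$ items other than the padding item, insert $\lceil\phi N\rceil$ copies of each, and pad. A correct report reveals the chosen set. Some fixing of the coins succeeds on two thirds of the sets, so

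$$2^{B+1}\ge\frac23\binom{M-1}n\ge\frac23\,2^{n(H-1)}.\qquad∎$$

**Corollary 6.3.** *Put $A_1=(1-\phi)L/\epsilon$ and $A_2=H/\phi$. Under the assumptions of Theorem 6.1, let $\phi\to0$ with $\log\log N=o(A_1+A_2)$. Then Galata's size is within a factor $2+o(1)$ of the minimum possible. It is within $1+o(1)$ if $A_1/A_2$ tends to $0$ or to $\infty$.*

**Proof:** Here $\epsilon\to0$ and $L\to\infty$, and $A_1+A_2\ge(L+H)/(2\phi)$. Every remainder in (1) and in Theorem 6.1 is therefore $o(A_1+A_2)$. The upper bound becomes $(1+o(1))(A_1+A_2)$, and the lower bound becomes $(1-o(1))\max(A_1,A_2)$. ∎

When $A_1$ and $A_2$ are comparable, we leave the exact constant open.

### 6.2 Top-K without a Threshold

On a single stream, an item within $\epsilon N$ of the maximum frequency can be found with constant failure probability in $O(\epsilon^{-1}\log\epsilon^{-1}+\log M+\log\log N)$ bits [3]. This saving does not carry over to reducible summaries, so Corollary 5.4 needs some assumption on $f_K$ even for $K=1$.

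**Theorem 6.4.** *Let $\epsilon\le1/4$ and $M\ge4/\epsilon^2$. Suppose that, for every $N$, a reducible summary returns an item of frequency at least $\max_wf(w)-\epsilon N$ with probability at least $2/3$. Then $B\ge(\log M)/(64\epsilon)-1$.*

**Proof:** Let $n=\lceil1/(2\epsilon)\rceil-1\ge1/(4\epsilon)$ and $q=\lfloor M/n\rfloor\ge\max(16n,\sqrt M)$. Choose $J$ uniformly from $[n]$. Choose $X,Y\in[q]^n$ uniformly subject to $X_J=Y_J$, and call the common value $Z$. One worker reads the items $(i,X_i)$, and another reads the items $(i,Y_i)$. Let $O_1$ and $O_2$ be their summaries.

Here $\epsilon N=2\epsilon n<1$. Except with probability $n/q\le1/16$, the only valid answer is $(J,Z)$. We can therefore fix the coins so that $O_1$ and $O_2$ determine $Z$ with probability at least $1/2$. By Fano's inequality,

$$I(Z;O_1,O_2\mid J)\ge\tfrac12\log q-1\ge\tfrac14\log q .$$

The two summaries are independent given $(J,Z)$. Each input has independent coordinates and is independent of $J$. Hence

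$$I(Z;O_1,O_2\mid J)\le\frac1n\sum_{i=1}^n\big(I(X_i;O_1)+I(Y_i;O_2)\big)\le\frac{2(B+1)}n .$$

Together these give $B+1\ge(n\log q)/8\ge(\log M)/(64\epsilon)$. ∎
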